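# What Redundancy Can Buy: The Optimal Residual Error of Contractive Model Averaging on Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Local updates with periodic model averaging save communication, but they converge to the wrong point. Haddadpour et al. (2019) proposed to shrink this residual error by letting every worker store $q$ of the $p$ data chunks. We determine how far this idea can go. Workers may run any computation on their chunks and the current model, provided that the server adds up the results, no other state is kept, and every round contracts towards the limit.

Consider smooth, $\mu$-strongly convex losses with condition number $\kappa$ and gradient dissimilarity $\zeta$, in sufficiently high dimension. If such a scheme converges as fast as gradient descent would at condition number $K\le\kappa/2$, its worst-case excess loss is at least of order
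$$\frac{\zeta^2}{\mu K}\Big(\frac1q-\frac1p\Big).$$
The algorithm of Haddadpour et al. attains this bound with exact gradients and an expander placement. For the cyclic placement of their experiments, the optimal factor is $(1-q/p)^2$ in place of $1/q-1/p$. Zero error is possible exactly when $K\ge\kappa$, even if each worker lacks only one chunk.

## 1. Introduction

A round of model averaging replaces the current model $\mathbf x$ by
$$\mathbf x^{+}=\frac1p\sum_{j=1}^p \mathbf y_j, \tag{1}$$
where worker $j$ obtains $\mathbf y_j$ from $\mathbf x$ by $\tau$ gradient steps on its own data. With $\tau=1$ and exact gradients, this is gradient descent. A larger $\tau$ needs fewer rounds, but the limit no longer minimizes the training loss. The discrepancy is called the *residual error*.

Haddadpour et al. (2019) attack this error with storage. In their algorithm, RI-SGD, each worker holds a fraction $\gamma=q/p$ of the data. Their Theorem 4.2 bounds the average squared gradient norm, and the one term that vanishes with neither the step size nor the noise is proportional to $1-\gamma$.

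This raises two questions. Is that the best return on storage? And, given enough redundancy, could a better local solver keep the speed of local updates and remove the error? The second question cannot be answered by analyzing one algorithm, so we prove lower bounds in which the local solver is arbitrary.

Our contributions are the following. The lower bounds require high dimension, as quantified in the theorems.

- In Section 4.2, we find the least residual error of contractive averaging on smooth, strongly convex losses with bounded gradient dissimilarity. The result is tight up to absolute constants for all $1\le q<p$, whenever the scheme improves the condition number by a factor of at least two. Any improvement at all forces a positive error.

- We show that RI-SGD with exact gradients is optimal in this class when the placement is an expander. Under cyclic placement, every scheme loses a factor of order $q(1-\gamma)$. In particular, cyclically replicating half of the data on every worker gains only a constant factor in the worst case.

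- In Sections 4.3 and 4.4, we prove the same barrier under two other notions of speed. The first constrains only the length of the update and needs $q<p/2$. The second is a one-round descent guarantee on convex losses with bounded gradients, and it covers randomized schemes.

Our hard instances are convex, so methods designed for non-convex losses must also face them. Our upper bounds are for convex losses only.

## 2. Related work

Pathak & Wainwright (2020) and Malinovsky et al. (2020) study the incorrect fixed points of local methods. The closest work to ours is Charles & Konečný (2021). On quadratic losses, they show that a parametric family of local methods minimizes a surrogate loss, and they trace the trade-off between its condition number and its accuracy. We borrow this way of posing the question, but optimize over all local procedures and allow redundancy. Wang (2026) is a recent preprint on the price of local updates, whose statements we have not compared with ours in detail.

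Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2024; 2026) prove lower bounds for local SGD. Mangold et al. (2024) expand its bias for small steps and reduce it by extrapolation. These results on bias concern specific local updates. We know of no earlier tight bound on the residual error for arbitrary local solvers on overlapping data.

Algorithm-independent round lower bounds, such as those of Arjevani & Shamir (2015) and Patel et al. (2024), capture a different obstruction. Our hard losses differ only by linear terms, so a worker that is told the global gradient at one point can solve the problem. Methods such as DANE (Shamir et al., 2014) and SCAFFOLD (Karimireddy et al., 2020) transmit this kind of information, and Lee et al. (2015) combine it with replicated samples. Our bounds measure the cost of relying on redundancy without such a correction.

Several of our tools are borrowed. Expander placements appear in approximate gradient coding (Raviv et al., 2018). The lower bound uses soft covering by random codebooks (Wyner, 1975; Han & Verdú, 1993), the anchored decomposition of multivariate functions (Kuo et al., 2010), and convex conjugation as in Taylor et al. (2017). The upper bound is a short argument of the kind used for stochastic proximal methods (Asi & Duchi, 2019).

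## 3. Model Averaging with Redundancy

Let $f_i:\mathbb R^d\to\mathbb R$ be the loss on chunk $i\in[p]$. The objective is
$$F(\mathbf x)=\frac1p\sum_{i=1}^p f_i(\mathbf x). \tag{2}$$

A *placement* $\mathcal S=(S_1,\dots,S_m)$ lists the chunks of each worker. The sets are nonempty and cover $[p]$. The placement has *budget* $q$ if all $|S_j|\le q$, and we write $\gamma=q/p$. It is *regular* if $m=p$, every worker has $q$ chunks, and every chunk is on $q$ workers. The *cyclic* placement is $S_j=\{j,\dots,j+q-1\}$ modulo $p$.

**Definition 1.** An *averaging scheme* on $\mathcal S$ iterates a map of the form
$$\mathcal A(\mathbf x)=\sum_{j=1}^m \mathbf u_j\big(\mathbf x;(f_i)_{i\in S_j}\big). \tag{3}$$
The procedures $\mathbf u_j$ are arbitrary. They may use the entire functions $f_i$, $i\in S_j$, as well as the placement and all problem constants. We require only Borel measurability with respect to linear terms added to the $f_i$.

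The main example is RI-SGD without gradient noise. We average the $q$ local gradients where Haddadpour et al. add them, which rescales the step size.

> **Algorithm 1.** One round of RI-SGD with exact gradients on a regular placement
>
> **Input:** model $\mathbf x$, step size $\eta$, number of local updates $\tau$.
>
> 1. Worker $j$ sets $\mathbf y_j=\mathbf x$ and $F_j=\frac1q\sum_{i\in S_j}f_i$.
> 2. It repeats $\mathbf y_j\leftarrow \mathbf y_j-\eta\nabla F_j(\mathbf y_j)$ a total of $\tau$ times.
>
> **Output:** $\mathcal A(\mathbf x)=\frac1p\sum_j\mathbf y_j$.

**Scope of the model.** Definition 1 includes proximal and Newton steps, exact local minimization, momentum within a round, non-uniform weighting of chunks, negative averaging weights and server step sizes. The number of workers is unrestricted. It excludes state carried between rounds, such as control variates, and nonlinear aggregation.

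## 4. Residual Error Analysis

We state the assumptions and results here and prove them in the appendices. Throughout, $C$ denotes a sufficiently large absolute constant.

### 4.1. Assumptions

**Assumption 1** (Smoothness). *Each $f_i$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2** (Strong convexity and bounded dissimilarity). *Each $f_i$ is $\mu$-strongly convex, with $\kappa=L/\mu>1$, and $\|\nabla f_i(\mathbf x)-\nabla F(\mathbf x)\|\le\zeta$ for all $i$ and $\mathbf x$, where $\zeta>0$.*

Until Section 4.4, an *instance* is a tuple $(f_i)$ satisfying both assumptions. We write $\mathbf x^*$ for the minimizer of $F$ and $F^*$ for its minimum.

**Definition 2.** Let $K>1$ and $\rho=\frac{K-1}{K+1}$. A scheme is *$K$-contractive* if every instance has a point $\mathbf x_\infty$ such that
$$\|\mathcal A(\mathbf x)-\mathbf x_\infty\|\le\rho\|\mathbf x-\mathbf x_\infty\|\quad\text{for all }\mathbf x.$$
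Its *residual error* $\mathcal E$ is the supremum of $F(\mathbf x_\infty)-F^*$ over all instances.

Such a scheme halves the distance to its limit in $O(K)$ rounds. Gradient descent with step $2/(L+\mu)$ is an averaging scheme on every placement. It is $\kappa$-contractive and has $\mathcal E=0$. Thus $\kappa/K$ measures the saving in communication.

The placement enters our lower bounds through the following notion.

**Definition 3.** A *mask of strength $\nu>0$* for $\mathcal S$ consists of Euclidean vectors $\mathbf v_1,\dots,\mathbf v_p$ and $\mathbf n_S$, $S\in\mathcal S$, such that
$$\sum_i\mathbf v_i=0,\qquad \|\mathbf v_i\|\le1,\qquad \|\mathbf n_S\|^2\le1/\nu,\qquad \langle\mathbf v_i,\mathbf n_S\rangle=1\ \text{ for } i\in S .$$

A mask describes perturbations of the chunks that cancel in $F$, but that each worker can mistake for a change common to all chunks. Necessarily $\nu\le1$.

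For a regular placement, let $A$ be its $p\times p$ incidence matrix, and let $\sigma$ be the operator norm of $A/q$ on the vectors whose entries sum to zero.

**Proposition 4.1.** *Let $1\le q<p$.*

1. *Every placement of budget $q$ has a mask of strength $(1-\gamma)/q$.*
2. *The cyclic placement has a mask of strength $(1-\gamma)^2/128$.*
3. *Every regular placement has $\sigma^2\le4(1-\gamma)^2$, and some regular placement has $\sigma^2\le C(1-\gamma)/q$.*

### 4.2. Main results

**Theorem 4.2** (Lower bound). *Suppose that $\mathcal S$ has a mask of strength $\nu$. Let $1<K<\kappa$, $\theta=1-K/\kappa$, and*
$$d\ge C\theta^{-2}\Big(p+\log\frac{K}{\theta\nu}\Big). \tag{4}$$
*Under Assumptions 1 and 2, every $K$-contractive averaging scheme on $\mathcal S$ has*
$$\mathcal E\ \ge\ 2^{-23}\,\theta^4\,\frac{\nu\zeta^2}{\mu K}. \tag{5}$$

The proof builds two families of instances whose gradients at the origin have the same length $r\approx\sqrt\nu\,\zeta$. In the *flat* family the minimizer is at distance about $r/\mu$, so a fast scheme must take a long step. In the *steep* family it is at distance $r/L$, so a long step means that the limit is far from the minimizer. We arrange that no worker can distinguish the families. By (3), the average step along the negative gradient is then nearly the same in both.

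**Theorem 4.3** (Upper bound). *Let the placement be regular. Suppose that Assumption 1 holds, that each $f_i$ is $\mu$-strongly convex with $\mu\ge0$, and that $\frac1p\sum_i\|\nabla f_i-\nabla F\|^2\le\zeta^2$ everywhere. Let $0<\eta\le1/L$ and $h=\eta\tau$. Then Algorithm 1 is $(1-\eta\mu)^\tau$-Lipschitz, and for all $\mathbf x,\mathbf z$,*
$$F(\mathcal A(\mathbf x))\le F(\mathbf z)+\frac{\|\mathbf x-\mathbf z\|^2-\|\mathcal A(\mathbf x)-\mathbf z\|^2}{2h}+\frac{\sigma^2\zeta^2}{2(\mu+1/h)}. \tag{6}$$
*In particular, for $\mu>0$ its limit satisfies $F(\mathbf x_\infty)-F^*\le\frac12\sigma^2\zeta^2\min\{\eta\tau,1/\mu\}$.*

Together, the two theorems determine the trade-off.

**Corollary 4.4.** *Let Assumptions 1 and 2 hold, with $1\le q<p$, $1<K\le\kappa/2$ and $d\ge C(p+\log\kappa)$. The infimum of $\mathcal E$ over $K$-contractive averaging schemes is*

| Placement | Least residual error |
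|---|---|
| Best placement of budget $q$ | $\Theta\big(\frac{\zeta^2}{\mu K}\cdot\frac{1-\gamma}{q}\big)$ |
| Cyclic placement | $\Theta\big(\frac{\zeta^2}{\mu K}\cdot(1-\gamma)^2\big)$ |

*The implied constants are absolute. In both cases Algorithm 1 attains the bound with $p$ workers.*

**Remark 1.** Theorem 4.2 applies to every $K<\kappa$ and every $q<p$. In high dimension, therefore, a contractive scheme with no residual error cannot improve on the contraction factor of gradient descent, even when $q=p-1$. At $q=p$, one round solves the problem.

**Remark 2.** Algorithm 1 with $\eta=1/L$ and $\tau\le\kappa$ saves a factor of order $\tau$ in communication, and its residual error is at most linear in $\tau$. On the two placements of Corollary 4.4, no contractive scheme has an error that grows more slowly with the saving.

**Remark 3.** The lower bound also constrains outer optimizers. Suppose that on every instance $\mathbf x-\mathcal A(\mathbf x)$ is the gradient of an $a$-strongly convex, $Ka$-smooth surrogate, for a fixed $a>0$. A server step of $2/(a(K+1))$ gives a $K$-contractive scheme. Hence (5) holds for the minimizer of the surrogate, whichever method is used to find it.

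### 4.3. Beyond contraction in every round

Call a scheme *$K$-conditioned* if there is an $a>0$ such that every instance has a point $\mathbf x_\infty$ with
$$a\|\mathbf x-\mathbf x_\infty\|\le\|\mathcal A(\mathbf x)-\mathbf x\|\le Ka\|\mathbf x-\mathbf x_\infty\|\quad\text{for all }\mathbf x. \tag{7}$$
This places no restriction on the direction of the update. Every $K$-contractive scheme satisfies it with $a=1-\rho$.

**Theorem 4.5.** *Let $q<p/2$, $\nu=\frac1{2q}-\frac1p$, $1<K<\kappa$ and $\theta=1-K/\kappa$, and let $d$ satisfy (4). Under Assumptions 1 and 2, every $K$-conditioned averaging scheme of budget $q$ satisfies (5). Moreover, on some instance,*
$$\|\nabla F(\mathbf x_\infty)\|^2\ge2^{-24}\theta^4\nu\zeta^2 .$$

This yields a direct exchange rate between redundancy and rounds.

**Corollary 4.6.** *Let Assumptions 1 and 2 hold, with $q\le p/4$, an integer $1\le R\le\kappa/8$, and $d\ge C(p+\log\kappa)$. Consider a scheme of budget $q$ whose map, on every instance, is 1-Lipschitz and has a fixed point $\mathbf x_\infty$. If $R$ rounds always at least halve the distance to $\mathbf x_\infty$, then*
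$$R\cdot q\cdot\mathcal E\ \ge\ \frac{\zeta^2}{C\mu}.$$
*Algorithm 1 attains this bound up to a constant on a suitable placement.*

### 4.4. Bounded gradients and randomized schemes

We now drop strong convexity and all reference to a limit point.

**Assumption 3** (Bounded gradients). *$F$ is bounded below, and $\|\nabla f_i(\mathbf x)\|\le G$ for all $i$ and $\mathbf x$.*

With exact gradients, our Assumptions 1 and 3 imply Assumptions 1–4 of Haddadpour et al. (2019), with their $\beta$ equal to $G^2$. Consider the one-round guarantee
$$\mathbb E\,F(\mathcal A(\mathbf x))\le\min_{\mathbf z}\Big\{F(\mathbf z)+\frac{\|\mathbf z-\mathbf x\|^2}{2h}\Big\}+h\varepsilon. \tag{8}$$
On convex losses, $\tau$ fully synchronous gradient steps of size $\eta\le1/L$ satisfy (8) with $h=\eta\tau$ and $\varepsilon=0$. So $\varepsilon$ is the price of compressing those steps into one round.

In a *randomized* scheme, the procedures in (3) also depend measurably on a shared random seed that is independent of the instance. Taking $\mathcal S$ to be all sets of size $q$ covers placements that are redrawn in every round.

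**Theorem 4.7.** *Suppose that $\mathcal S$ has a mask of strength $\nu$, $h\ge256/L$, and $d\ge C(p+\log(1/\nu))$. If a randomized averaging scheme satisfies (8) for all losses obeying Assumptions 1 and 3, then $\varepsilon\ge2^{-26}\nu G^2$.*

By (6), Algorithm 1 satisfies (8) with $\varepsilon=\sigma^2G^2/2$. In this range of $h$ and $d$, the optimal $\varepsilon$ is therefore $\Theta(G^2(1-\gamma)/q)$ for the best placement and $\Theta(G^2(1-\gamma)^2)$ for the cyclic one.

## 5. Conclusion

For contractive model averaging on smooth, strongly convex losses in high dimension, the best return on redundancy is the factor $1/q-1/p$. It is attained by ordinary local gradient steps on a well-chosen placement, and no other local solver improves it by more than a constant.

Three questions remain open. Our hard losses do not have Lipschitz Hessians, and smoother classes may allow smaller errors. The parameters $\nu$ and $\sigma^2$ match for the placements in Corollary 4.4, but we do not determine the optimum for every placement. Finally, the exponent of $\theta$ in (5) need not be sharp as $K$ approaches $\kappa$.

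## Appendix A. Two families that averaging cannot separate

Let $\mathcal B$ be the closed ball of radius $\zeta/2$ about the origin of $\mathbb R^d$. For $\mathbf c=(\mathbf c_1,\dots,\mathbf c_p)$, write $\bar{\mathbf c}=\frac1p\sum_i\mathbf c_i$. A map on $\mathcal B^p$ is *$\mathcal S$-additive* if it is a sum of maps, each depending only on $(\mathbf c_i)_{i\in S}$ for one $S\in\mathcal S$.

**Lemma A.1.** *Suppose that $\mathcal S$ has a mask of strength $\nu$. Let $0<\delta\le1/4$, $B\ge1$,*
$$r=\delta\sqrt\nu\,\zeta/64,\qquad d\ge C\delta^{-2}\big(p+\log(B/\delta)\big).$$
*There are finite nonempty sets $W,W'\subset\mathbb R^d$ of vectors of norm $r$ with the following properties.*

*(i) $\langle\mathbf w,\mathbf w'\rangle\le\delta r^2/2$ for all $\mathbf w\in W$ and $\mathbf w'\in W'$.*

*(ii) Let $V:\mathcal B^p\to\mathbb R\times\mathbb R^d$ be any measurable $\mathcal S$-additive map with $\|V\|\le B$, and put $H(\mathbf c)=\langle V(\mathbf c),(1,\bar{\mathbf c}/r)\rangle$. Then*
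$$\inf_{\mathbf c\in\mathcal B^p:\ \bar{\mathbf c}\in W}H(\mathbf c)\ <\ \sup_{\mathbf c\in\mathcal B^p:\ \bar{\mathbf c}\in W'}H(\mathbf c)+\delta .$$

*Proof.* We may assume that the sets in $\mathcal S$ are distinct, so there are at most $2^p$ of them.

**Step 1: Gaussian perturbations.** Let the mask lie in $\mathbb R^n$. Let $Z\in\mathbb R^{d\times n}$ have independent $N(0,s^2)$ entries, where $s^2=\zeta^2/(64d)$. Given $\mathbf w$ of norm $r$, put
$$\mathbf c_i=\mathbf w+Z\mathbf v_i. \tag{9}$$
Then $\bar{\mathbf c}=\mathbf w$. Let $\Omega$ be the event that $\|Z\mathbf v_i\|\le\zeta/4$ for every $i$. A standard Gaussian vector in $\mathbb R^d$ has norm above $2\sqrt d$ with probability at most $e^{-d/2}$. Hence $\Pr(\Omega^c)\le pe^{-d/2}$. On $\Omega$ we have $\mathbf c\in\mathcal B^p$, because $r\le\zeta/4$.

For $i\in S$, the mask gives $\mathbf c_i=(Z+\mathbf w\mathbf n_S^\top)\mathbf v_i$. Let $\ell_{S,\mathbf w}$ be the density of the law of $Z+\mathbf w\mathbf n_S^\top$ with respect to the law of $Z$. The formula for a Gaussian shift gives
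$$\mathbb E\,\ell_{S,\mathbf w}(Z)^2=\exp\big(r^2\|\mathbf n_S\|^2/s^2\big)\le e^{\delta^2d/64}. \tag{10}$$

**Step 2: choosing the sets.** Let $M=\lceil e^{\delta^2d/32}\rceil$. Draw $\mathbf w_1,\dots,\mathbf w_M,\mathbf w'_1,\dots,\mathbf w'_M$ independently and uniformly from $\{\pm r/\sqrt d\}^d$. The two lists form $W$ and $W'$. By Hoeffding's inequality, (i) fails with probability at most
$$M^2e^{-\delta^2d/8}\le4e^{-\delta^2d/16}<1/2.$$

Define
$$\Delta_S(Z)=\frac1M\sum_{k=1}^M\Big[(1,\mathbf w_k/r)\,\ell_{S,\mathbf w_k}(Z)-(1,\mathbf w'_k/r)\,\ell_{S,\mathbf w'_k}(Z)\Big].$$
For fixed $Z$, the summands are independent and centered. By (10), the expectation of $\|\Delta_S\|^2$ over $Z$ and the lists is at most $4e^{\delta^2d/64}/M\le4e^{-\delta^2d/64}$. By the Cauchy–Schwarz and Markov inequalities, with probability at least $1/2$ over the lists,
$$\sum_{S\in\mathcal S}\mathbb E_Z\|\Delta_S(Z)\|\le2^{p+2}e^{-\delta^2d/128}. \tag{11}$$
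Fix lists satisfying both (i) and (11). They do not depend on $V$.

**Step 3: making the summands bounded.** Although $V$ is bounded, its summands need not be, so we decompose it again. Let $\mathbf c^T$ agree with $\mathbf c$ on $T\subseteq[p]$ and be zero elsewhere. Put
$$V_T(\mathbf c)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}V(\mathbf c^{T'}).$$
Then $V=\sum_TV_T$ by inclusion–exclusion. Each $V_T$ depends only on the coordinates in $T$, and $\|V_T\|\le2^{|T|}B$.

If a summand of $V$ ignores some $i\in T$, its contributions to $V_T$ cancel in pairs. Thus
$$V_T=0\quad\text{unless $T\subseteq S$ for some $S\in\mathcal S$.} \tag{12}$$
Conversely, any map satisfying (12) is $\mathcal S$-additive.

Extend $V_T$ to $(\mathbb R^d)^p$ as a function of the coordinates in $T$, setting it to zero if one of them leaves $\mathcal B$. The sum $\tilde V$ of these extensions equals $V$ on $\mathcal B^p$ and has norm at most $3^pB$. Define $\tilde H$ from $\tilde V$ in the same way as $H$ from $V$.

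**Step 4: comparing expectations.** Let $\mathbb E$ and $\mathbb E'$ denote expectation under (9), with $\mathbf w$ independent of $Z$ and uniform on the first and second list respectively. For $T\subseteq S$, the change of measure in Step 1 gives
$$(\mathbb E-\mathbb E')\big\langle V_T(\mathbf c),(1,\mathbf w/r)\big\rangle=\mathbb E_Z\big\langle V_T\big((Z\mathbf v_i)_i\big),\Delta_S(Z)\big\rangle .$$
Summing over $T$ and using (11) and (12),
$$|\mathbb E\tilde H-\mathbb E'\tilde H|\le3^pB\,2^{p+2}e^{-\delta^2d/128}.$$

Let $g$ be the infimum in (ii) minus the supremum. Since $|\tilde H|\le\sqrt2\cdot3^pB$ under both laws,
$$\Pr(\Omega)\,g\le\mathbb E[\tilde H1_\Omega]-\mathbb E'[\tilde H1_\Omega]\le3^pB\big(2^{p+2}e^{-\delta^2d/128}+3pe^{-d/2}\big).$$
For $C$ large enough, $\Pr(\Omega)\ge1/2$ and the right side is below $\delta/2$. Hence $g<\delta$. ∎

## Appendix B. The hard losses

Given the sets of Lemma A.1, define
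$$P=\{\mathbf z:\langle\mathbf z,\mathbf w\rangle\le\delta r^2\text{ for all }\mathbf w\in W\},$$
$$\psi(\mathbf z)=\frac{\|\mathbf z\|^2}{2L}+\frac12\Big(\frac1\mu-\frac1L\Big)\operatorname{dist}(\mathbf z,P)^2. \tag{13}$$
The function $\frac12\operatorname{dist}(\cdot,P)^2$ is convex and 1-smooth. Its gradient is $\mathbf z-\Pi_P\mathbf z$, where $\Pi_P$ is the projection onto $P$. So $\psi$ is $1/L$-strongly convex and $1/\mu$-smooth, and its conjugate $\phi=\psi^*$ is $L$-smooth and $\mu$-strongly convex.

For $\mathbf c\in\mathcal B^p$, set
$$f_i(\mathbf x)=\phi(\mathbf x)-\langle\mathbf c_i,\mathbf x\rangle. \tag{14}$$
These losses satisfy Assumptions 1 and 2, since $\|\mathbf c_i-\bar{\mathbf c}\|\le\zeta$. Call the instance *flat* if $\bar{\mathbf c}\in W$ and *steep* if $\bar{\mathbf c}\in W'$.

**Lemma B.1.** *The instances (14) have the following properties.*

*(a) In every instance, $\|\mathbf x^*\|\le\zeta/(2\mu)$.*

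*(b) In a flat instance, $\mathbf x^*=t\,\bar{\mathbf c}$ with $t\ge(1-\delta)/\mu$.*

*(c) In a steep instance, $\mathbf x^*=\bar{\mathbf c}/L$, and for all $\mathbf x$,*
$$F(\mathbf x)-F^*\ge\frac{\delta r}2\|\mathbf x-\mathbf x^*\|-\frac{\delta^2r^2}{8L}.$$

*Proof.* By conjugacy, $\mathbf x^*=\nabla\psi(\bar{\mathbf c})$ and $F^*=-\psi(\bar{\mathbf c})$.

(a) Since $0\in P$, we have $\nabla\psi(0)=0$. The claim follows because $\nabla\psi$ is $1/\mu$-Lipschitz.

(b) For $\mathbf w\in W$, the point $\delta\mathbf w$ lies in $P$ by Cauchy–Schwarz. It is the nearest point to $\mathbf w$ in the half-space $\langle\mathbf z,\mathbf w\rangle\le\delta r^2$, which contains $P$. So $\Pi_P\mathbf w=\delta\mathbf w$, and $\nabla\psi(\mathbf w)=(\frac\delta L+\frac{1-\delta}\mu)\mathbf w$.

(c) By Lemma A.1(i), $P$ contains the ball of radius $\delta r/2$ about $\bar{\mathbf c}\in W'$. On this ball $\psi=\|\cdot\|^2/(2L)$, so $\mathbf x^*=\bar{\mathbf c}/L$. For $\|\mathbf z\|\le\delta r/2$, Fenchel's inequality gives
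$$F(\mathbf x)-F^*\ge\langle\mathbf z,\mathbf x\rangle-\psi(\bar{\mathbf c}+\mathbf z)+\psi(\bar{\mathbf c})=\langle\mathbf z,\mathbf x-\mathbf x^*\rangle-\frac{\|\mathbf z\|^2}{2L}.$$
Take $\mathbf z$ of norm $\delta r/2$ in the direction of $\mathbf x-\mathbf x^*$. ∎

## Appendix C. Proofs of the lower bounds

### C.1. Proof of Theorem 4.2

Apply Lemma A.1 with $\delta=\theta/4$ and $B=K\zeta/r$. Its dimension requirement follows from (4). Suppose, for a contradiction, that
$$\mathcal E<\frac{\delta^2r^2}{8\mu K}=2^{-23}\theta^4\frac{\nu\zeta^2}{\mu K}. \tag{15}$$

On the instance (14), write $\mathbf u=\mathcal A(0)$ and $\mathbf y=\mathbf x_\infty$. The function $\phi$ is fixed, so $\mathbf u$ is an $\mathcal S$-additive function of $\mathbf c$. Contraction gives
$$\|\mathbf u-\mathbf y\|\le\rho\|\mathbf y\|. \tag{16}$$

By (15) and strong convexity, every instance satisfies
$$\|\mathbf y-\mathbf x^*\|\le\frac{\delta r}{2\mu\sqrt K}. \tag{17}$$
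In a steep instance, (15), Lemma B.1(c) and $L\ge\mu K$ give the stronger bound
$$\|\mathbf y-\mathbf x^*\|\le\frac{\delta r}{2\mu K}. \tag{18}$$

Define $V(\mathbf c)=\big(0,\frac{\mu}{(1-\rho)r}\mathbf u\big)$. By Lemma B.1(a) and (17), $\|\mathbf y\|\le\zeta/\mu$. Since $\|\mathbf u\|\le(1+\rho)\|\mathbf y\|$ and $\frac{1+\rho}{1-\rho}=K$, we have $\|V\|\le B$. Let $H$ be as in Lemma A.1.

*Steep instances.* By (16) and (18),
$$H\le\frac{K\mu}r\|\mathbf y\|\le\frac{K\mu}r\Big(\frac rL+\frac{\delta r}{2\mu K}\Big)=1-\theta+\frac\delta2=1-\frac72\delta .$$

*Flat instances.* Put $\mathbf e=\bar{\mathbf c}/r$ and $t=\langle\mathbf y,\mathbf e\rangle$. By Lemma B.1(b) and (17),
$$t\ge\Big(1-\frac32\delta\Big)\frac r\mu\ge\frac r{2\mu}.$$
Since $\mathbf x^*$ is parallel to $\mathbf e$, the component of $\mathbf y$ orthogonal to $\mathbf e$ has norm at most $\|\mathbf y-\mathbf x^*\|$. Therefore
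$$\|\mathbf y\|-t\le\frac{\|\mathbf y-\mathbf x^*\|^2}{2t}\le\frac{\delta^2r}{4\mu K}.$$
By (16),
$$\langle\mathbf u,\mathbf e\rangle\ge t-\rho\|\mathbf y\|=(1-\rho)t-\rho(\|\mathbf y\|-t).$$
As $\rho/(1-\rho)\le K$, it follows that
$$H\ge1-\frac32\delta-\frac{\delta^2}4\ge1-2\delta .$$

The two families are separated by at least $3\delta/2$, contradicting Lemma A.1(ii). ∎

### C.2. Proof of Theorem 4.5

Let $\mathcal S_2$ consist of all unions $S_j\cup S_k$. It has budget $2q<p$, so Proposition 4.1 gives it a mask of strength $\nu=\frac1{2q}-\frac1p$. Apply Lemma A.1 to $\mathcal S_2$, with $\delta=\theta/4$ and $B=(K\zeta/r)^2$. Define $\mathbf u$ and $\mathbf y$ as before.

We first show that, if either conclusion fails, then
$$\|\mathbf y-\mathbf x^*\|\le\frac{\delta r}{2\mu}\ \text{ in all instances (14), and (18) holds in the steep ones.} \tag{19}$$
If (5) fails, this follows as in (17) and (18).

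If the gradient bound fails, then $\|\nabla F(\mathbf y)\|\le\delta r/4$ in every instance. Strong convexity gives the first part of (19). Convexity gives $F(\mathbf y)-F^*\le\frac{\delta r}4\|\mathbf y-\mathbf x^*\|$. With Lemma B.1(c), this yields $\|\mathbf y-\mathbf x^*\|\le\delta r/(2L)$ in steep instances, which implies (18).

Now take $V(\mathbf c)=\big((\frac\mu{ar})^2\|\mathbf u\|^2,\,0\big)$. Expanding the square of (3) shows that $V$ is $\mathcal S_2$-additive. By (7), (19) and Lemma B.1, we have $\|V\|\le B$, and
$$H\ge\Big(1-\frac32\delta\Big)^2\ \text{ in flat instances},\qquad H\le\Big(1-\frac72\delta\Big)^2\ \text{ in steep instances}.$$
The difference is $2\delta(2-5\delta)\ge3\delta/2$, contradicting Lemma A.1(ii). ∎

### C.3. Proof of Theorem 4.7

Put $\zeta=G/2$, $\delta=1/4$ and $B=32\zeta/r$, and apply Lemma A.1. Define $\psi$ by (13), with $\mu=1/h$. Since $\operatorname{dist}(\mathbf z,P)\le\|\mathbf z\|$,
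$$\tfrac h2\operatorname{dist}(\mathbf z,P)^2\le\psi(\mathbf z)\le\tfrac h2\|\mathbf z\|^2. \tag{20}$$
Use the losses (14) with
$$\phi(\mathbf x)=\max_{\|\mathbf z\|\le\zeta}\{\langle\mathbf z,\mathbf x\rangle-\psi(\mathbf z)\}. \tag{21}$$
This function is convex, $L$-smooth, $\zeta$-Lipschitz and nonnegative, and $\phi(0)=0$. In particular, $\|\nabla f_i\|\le3\zeta/2\le G$. Choosing $\mathbf z$ of norm $\zeta$ along $\mathbf x$ in (21) gives
$$F(\mathbf x)\ge\tfrac\zeta2\|\mathbf x\|-\tfrac h2\zeta^2. \tag{22}$$
Thus Assumptions 1 and 3 hold.

Suppose that $\varepsilon<r^2/256=2^{-26}\nu G^2$. By (8) and (22), the mean $\mathbf u=\mathbb E\mathcal A(0)$ exists. It is $\mathcal S$-additive in $\mathbf c$, because the linear identities (12) survive taking expectations. By Jensen's inequality, $F(\mathbf u)$ is at most the right side of (8) at $\mathbf x=0$.

In particular, $F(\mathbf u)\le h\varepsilon$, so (22) gives $\|\mathbf u\|\le2h\zeta$. Hence $V=(0,16\mathbf u/(hr))$ has norm at most $B$.

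*Steep instances.* By Lemma A.1(i), the point $\mathbf z=\frac98\bar{\mathbf c}$ lies in $P$. Using it in (21),
$$h\varepsilon\ge F(\mathbf u)\ge\tfrac18\langle\bar{\mathbf c},\mathbf u\rangle-r^2/L .$$
So $\langle\bar{\mathbf c},\mathbf u\rangle\le8h\varepsilon+8r^2/L\le hr^2/16$, and $H\le1$.

*Flat instances.* Every $\mathbf z$ satisfies $\langle\mathbf z,\bar{\mathbf c}\rangle\le r^2/4+r\operatorname{dist}(\mathbf z,P)$. With (20), this gives
$$\phi(t\bar{\mathbf c})\le \frac{tr^2}4+\frac{t^2r^2}{2h}\qquad(t\ge0).$$
Evaluate the minimum in (8) at $t\bar{\mathbf c}$ with $t=3h/8$. Since $\phi\ge0$,
$$-\langle\bar{\mathbf c},\mathbf u\rangle\le F(\mathbf u)\le-\tfrac9{64}hr^2+h\varepsilon\le-\tfrac18hr^2 .$$
So $H\ge2$. This contradicts Lemma A.1(ii). ∎

## Appendix D. Upper bounds and placements

### D.1. Proof of Theorem 4.3

A gradient step on $F_j$ is $(1-\eta\mu)$-Lipschitz. Composing and averaging gives the first claim.

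For one step $\mathbf y^+=\mathbf y-\eta\nabla F_j(\mathbf y)$, smoothness and convexity give
$$F_j(\mathbf y^+)\le F_j(\mathbf y)-\frac\eta2\|\nabla F_j(\mathbf y)\|^2\le F_j(\mathbf z)+\frac{\|\mathbf y-\mathbf z\|^2-\|\mathbf y^+-\mathbf z\|^2}{2\eta}.$$
Sum over the $\tau$ steps, and use that $F_j$ does not increase along them:
$$F_j(\mathbf y_j)\le F_j(\mathbf z)+\frac{\|\mathbf x-\mathbf z\|^2-\|\mathbf y_j-\mathbf z\|^2}{2h}.$$
Write $\bar{\mathbf y}=\mathcal A(\mathbf x)$ and $D^2=\frac1p\sum_j\|\mathbf y_j-\bar{\mathbf y}\|^2$. Regularity gives $\frac1p\sum_jF_j=F$. Averaging over $j$,
$$\frac1p\sum_jF_j(\mathbf y_j)\le F(\mathbf z)+\frac{\|\mathbf x-\mathbf z\|^2-\|\bar{\mathbf y}-\mathbf z\|^2-D^2}{2h}. \tag{23}$$

The vectors $\nabla f_i(\bar{\mathbf y})-\nabla F(\bar{\mathbf y})$ sum to zero. Applying the definition of $\sigma$ to each coordinate,
$$\frac1p\sum_j\|\nabla F_j(\bar{\mathbf y})-\nabla F(\bar{\mathbf y})\|^2\le\sigma^2\zeta^2.$$
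Strong convexity, the identity $\sum_j(\bar{\mathbf y}-\mathbf y_j)=0$ and Cauchy–Schwarz now give
$$F(\bar{\mathbf y})-\frac1p\sum_jF_j(\mathbf y_j)\le\frac1p\sum_j\big\langle\nabla F_j(\bar{\mathbf y})-\nabla F(\bar{\mathbf y}),\bar{\mathbf y}-\mathbf y_j\big\rangle-\frac\mu2D^2\le\sigma\zeta D-\frac\mu2D^2 .$$
Add (23) and maximize over $D$ to obtain (6). For the last claim, take $\mathbf x=\mathbf x_\infty$ and $\mathbf z=\mathbf x^*$. ∎

### D.2. Proof of Proposition 4.1

*Part 1.* Take $\mathbf v_i=\mathbf e_i-\mathbf 1/p\in\mathbb R^p$. For $|S|=k\le q$, let $\mathbf n_S$ equal $1$ on $S$ and $-k/(p-k)$ elsewhere. Its entries sum to zero, so $\langle\mathbf v_i,\mathbf n_S\rangle=1$ for $i\in S$. Also,
$$\|\mathbf n_S\|^2=\frac{kp}{p-k}\le\frac q{1-\gamma}.$$

*Part 2.* Each worker misses $k=p-q$ consecutive chunks. Let $\ell=\lceil k/2\rceil$. Split the cycle into $N=\lceil p/\ell\rceil$ arcs $I_1,\dots,I_N$ whose sizes differ by at most one. All sizes are at most $\ell$, and the smallest size $b$ satisfies
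$$b\ge\frac p{2N}\ge\frac\ell4\ge\frac k8.$$
Since $k\ge2\ell-1$, every worker misses an entire arc.

For $i\in I_a$, take $\mathbf v_i=\frac b{|I_a|}(\mathbf e_a-\mathbf 1/N)\in\mathbb R^N$. These vectors sum to zero and have norm at most one. If $S$ misses $I_{a_0}$, give $\mathbf n_S$ the entries $|I_a|/b$ for $a\ne a_0$, and choose the remaining entry so that the entries sum to zero. Then $\langle\mathbf v_i,\mathbf n_S\rangle=1$ on $S$, and
$$\|\mathbf n_S\|^2\le2(p/b)^2\le\frac{128}{(1-\gamma)^2}.$$

*Part 3.* Let $k=\min\{q,p-q\}$, so that $k\le2q(1-\gamma)$. Let $J$ be the all-ones matrix. We have $\|A\|=q$ and $\|J-A\|=p-q$, and the two matrices agree up to sign on vectors summing to zero. Hence $\sigma\le k/q\le2(1-\gamma)$.

For existence, we use the following consequence of Cook et al. (2018), for $k'\le p^{2/3}$, and Tikhomirov & Youssef (2019), for larger $k'$:

> There is an absolute constant $C_0$ such that, whenever $1\le k'\le p/2$ and $pk'$ is even, some simple $k'$-regular graph on $p$ vertices has an adjacency matrix of norm at most $C_0\sqrt{k'}$ on the vectors summing to zero.

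Let $k'$ be the even member of $\{k-1,k\}$. Take this adjacency matrix, or the zero matrix if $k'=0$, and add the identity if $k'=k-1$. The result $A_0$ is a $0/1$ matrix whose rows and columns all sum to $k$. Set $A=A_0$ if $q\le p/2$, and $A=J-A_0$ otherwise. Then
$$\sigma^2\le\frac{(C_0+1)^2k}{q^2}\le2(C_0+1)^2\,\frac{1-\gamma}q .$$
A regular bipartite graph has a perfect matching, so the workers can be relabeled to have $j\in S_j$, as RI-SGD requires. ∎

### D.3. Proofs of the corollaries

*Corollary 4.4.* The lower bounds follow from Theorem 4.2 and Proposition 4.1. Here $\theta\ge1/2$ and $\nu\ge1/(128p^2)$, so (4) holds.

For the upper bounds, take $\eta=1/L$ and $\tau=\lceil\kappa\ln(1/\rho)\rceil$. Then $(1-1/\kappa)^\tau\le\rho$, so Algorithm 1 is $K$-contractive.

- If $K\ge2$, then $\ln(1/\rho)\le2/(K-1)\le4/K$. Hence $\tau\le5\kappa/K$ and $\eta\tau\le5/(\mu K)$.
- If $K<2$, then $1/\mu\le2/(\mu K)$.

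In both cases Theorem 4.3 gives $\mathcal E\le\frac52\sigma^2\zeta^2/(\mu K)$. Part 3 of Proposition 4.1 completes the proof. ∎

*Corollary 4.6.* For a 1-Lipschitz map, the lengths of successive updates do not increase. Therefore
$$\tfrac12\|\mathbf x-\mathbf x_\infty\|\le\|\mathcal A^R(\mathbf x)-\mathbf x\|\le R\,\|\mathcal A(\mathbf x)-\mathbf x\|.$$
Also, $\|\mathcal A(\mathbf x)-\mathbf x\|\le2\|\mathbf x-\mathbf x_\infty\|$. So (7) holds with $a=1/(2R)$ and $K=4R\le\kappa/2$. Theorem 4.5, with $\nu\ge1/(4q)$, gives the lower bound.

Conversely, run Algorithm 1 with $\eta=1/L$ and $\tau=\lceil\kappa/R\rceil\le2\kappa/R$. It is 1-Lipschitz, and $R$ rounds contract distances by a factor of at most $e^{-1}$. By Theorem 4.3, $\mathcal E\le\sigma^2\zeta^2/(\mu R)$. Choose a placement with $\sigma^2\le C/q$. ∎
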